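\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite,url}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Resilient Consensus of Networked Euler-Lagrange Systems on Manifolds: The Topological Cost of Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
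\maketitle

\begin{abstract}
This paper determines how the shape of the configuration space limits consensus under Byzantine attacks. The agents are fully actuated Euler-Lagrange systems that start at rest on a manifold $\Q$, the product of a closed manifold and a Euclidean space. A deterministic protocol must keep every consensus configuration stable and, from almost every initial condition, reach consensus uniformly over the attacks. We find the least number of continuous branches into which the motion of an agent must split. With at most $f\ge1$ Byzantine agents among $N\ge3f+1$ on a $(2f+1)$-connected network, it is the Lusternik-Schnirelmann category of the $f$-skeleton of $\Q$ in $\Q$, and no digraph allows fewer. Hence an undirected network admits a continuous protocol if and only if it meets these two conditions and the first $f$ homotopy groups of $\Q$ vanish. On $SO(3)$, one Byzantine agent defeats every continuous protocol. Under $f$-local attacks, the worst case over $(2f+1)$-robust digraphs is the full category of $\Q$, already for $f=1$. The lower bounds allow arbitrary memory and communication. The matching protocols use known models, a known graph, a common frame, and finitely many synchronous rounds of real-valued messages.
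\end{abstract}

\section{Introduction}

Consensus of multi-agent systems must often be reached while some agents are controlled by an attacker. The theory of such Byzantine attacks expresses resilience through the communication graph. On an undirected graph with $N$ agents, $f$ Byzantine agents can be tolerated exactly when $N\ge3f+1$ and the graph is $(2f+1)$-connected \cite{dolev,flm}. The directed case was settled in \cite{tv}. For iterative schemes, the relevant notion is graph robustness, both for Mean-Subsequence Reduced (MSR) algorithms \cite{leblanc} and for vector consensus \cite{vaidya}.

Recently, Fu, Wen, Zhao, Zheng and Li \cite{fu} brought this theory to networked Euler-Lagrange (EL) systems. Their event-triggered algorithm decouples the state components by auxiliary variables, and it asks only for a $(2f+1)$-robust digraph, whatever the dimension. They take the configuration to be a vector in $\R^n$. However, the systems that motivate their work, namely spacecraft, elbow manipulators and marine vessels, move on $SO(3)$, on a torus and on $SE(2)$. Treating angles as real numbers does not remove the difference, since two nearly aligned joints at $\pi-\varepsilon$ and $-\pi+\varepsilon$ would then unwind through a full turn. This raises the question of whether a good graph still guarantees resilience on the true configuration space.

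In the absence of attacks, consensus on manifolds is well developed. Continuous feedback cannot stabilize rotational motion globally \cite{bhat}, so the usual goal is convergence from almost every initial condition. This has been achieved on compact homogeneous spaces with auxiliary variables \cite{sarlette}, on $SO(3)$ \cite{tron}, and on spheres \cite{mtg}. Two standard gradient flows are multistable on multiply connected manifolds for certain graphs \cite{markdahl}, but other continuous designs avoid this. Hybrid feedback gives global attitude synchronization \cite{mayhew}. For a single robot, Farber \cite{farber} measured the discontinuity that global motion planning requires. These obstructions disappear once a null set of initial conditions is ignored.

Topology also appears in fault-tolerant computing. Closest to our results, Rybicki and Verbitsky \cite{rybicki} showed that simplex agreement on a complex tolerates $t$ crashes in asynchronous shared memory if and only if the complex is $(t-1)$-connected. Albert and Rajsbaum \cite{albert} obtained the wait-free version. There the obstruction comes from asynchrony. Here a common clock is allowed, and the obstruction comes from the continuity of the controllers and of the physical motion.

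The contributions of this paper are as follows. First, we show that Byzantine agents make topological obstructions survive the removal of null sets. On any digraph, a stable protocol that converges almost globally, uniformly over the attacks of $f$ agents, needs at least $\cat_f(\Q)$ continuous branches, where $\cat_f(\Q)$ is the category of the $f$-skeleton in the configuration space $\Q$. The attackers only have to lie about their initial configurations. Second, we attain this bound on every $(2f+1)$-connected network with $N\ge3f+1$, when the graph and the models are known. For continuous protocols on undirected graphs, this adds exactly one condition to the classical two, namely $\pi_1(\Q)=\dots=\pi_f(\Q)=0$. Finally, under the network assumptions of \cite{fu}, which are $f$-local attacks and $(2f+1)$-robust digraphs, the worst-case number of branches is the full category of $\Q$. Among the configuration spaces considered here, only Euclidean space admits continuous protocols on all of these networks.

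\emph{Notations}: $\|\cdot\|$ and $\dist$ are the Euclidean norm and distance, and $u_+=\max\{u,0\}$. Paths in $\Q$ are parametrized by $[0,1]$ and carry the uniform metric, and $\gamma\cdot\gamma'$ is their concatenation. A point of a simplicial complex is identified with its vector of barycentric coordinates. Standard facts from algebraic topology can be found in \cite{hatcher,clot}.

\section{Preliminaries and Problem Statement}

\subsection{Graph Theory}

The $N\ge2$ agents are the vertices $\V$ of a digraph $\G$, and $\N_i$ is the in-neighbor set of agent $i$. For $Z\subset\V$ and $i\notin Z$, let $R_i(Z)$ be the set of agents, including $i$, that have a directed path to $i$ in $\G-Z$.

\begin{definition}
A set $S\subset\V$ is \emph{$r$-reachable} if $|\N_i\setminus S|\ge r$ for some $i\in S$. The digraph is \emph{$r$-robust} if, of any two disjoint nonempty sets, one is $r$-reachable \cite{leblanc}. It is \emph{$r$-connected} if it stays strongly connected whenever fewer than $r$ agents are deleted.
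\end{definition}

\subsection{Euler-Lagrange Systems}

The configuration space is $\Q=\Q_0\times\R^{n_1}$, where $\Q_0$ is a compact connected smooth manifold without boundary, possibly a point, and $\dim\Q\ge1$. Every connected Lie group is diffeomorphic to such a product. In local coordinates, agent $i$ obeys
\begin{equation}\label{eq_EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i
\end{equation}
with smooth coefficients, $q_i(0)=x_i$ and $\dot q_i(0)=0$. Each agent knows its own model. It can therefore follow any smooth curve that starts at rest at $x_i$, by using the torque given by \eqref{eq_EL}.

Embed $\Q_0$ in a Euclidean space, so that $\Q\subset\R^D$. There is $r_0>0$ such that the nearest-point projection $\rho$ onto $\Q$ is smooth, with bounded derivatives, on $\{z:\dist(z,\Q)\le r_0\}$. It satisfies
\begin{equation}\label{eq_rho}
\|\rho(z)-a\|\le2\|z-a\|,\qquad a\in\Q.
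\end{equation}
For nearby $a,a'\in\Q$, the \emph{short path} is
\[
[a,a'](s)=\rho((1-s)a+sa').
\]
By convention, $[a,a'](0)=a$ and $[a,a'](1)=a'$ even if the other point is far away or undefined.

\begin{definition}
For $\ell\in\{1,2,\dots,\infty\}$, let $\cat_\ell(\Q)$ be the least $m$ with the following property. For every continuous map $g:X\to\Q$ from a finite simplicial complex of dimension at most $\ell$, there are $m$ open sets covering $X$ on each of which $g$ is null-homotopic.
\end{definition}

By cellular approximation, it suffices to test the inclusion of the $\ell$-skeleton of $\Q_0$. Thus $\cat_\infty(\Q)$ is the Lusternik-Schnirelmann category $\cat(\Q)$, counted so that a point has category $1$. The following facts are standard.

\begin{property}\label{p_one}
$\cat_\ell(\Q)=1$ if and only if $\pi_k(\Q)=0$ for $1\le k\le\ell$. Also, $\cat(\Q)=1$ if and only if $\Q_0$ is a point.
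\end{property}

\begin{property}\label{p_dim}
$\cat_\ell(\Q)\le\min\{\ell,\dim\Q_0\}+1$, and $\cat_\ell(\Q)=\cat(\Q)$ when $\ell\ge\dim\Q_0$.
\end{property}

\begin{property}\label{p_cup}
If $k$ cohomology classes of positive degree have a nonzero product of degree at most $\ell$, then $\cat_\ell(\Q)\ge k+1$.
\end{property}

\subsection{Attack Model}

The set $\F$ of Byzantine agents belongs to a family $\A$ of proper subsets of $\V$ with $\emptyset\in\A$. The normal agents are $\mH=\V\setminus\F$. An \emph{attack} by $\F$ is any choice of signals on the edges leaving $\F$. Everything that an agent learns from an in-neighbor counts as a signal on that edge. Throughout, $f\ge1$.

\begin{definition}
The \emph{$f$-total} family consists of the proper subsets with $|\F|\le f$. The \emph{$f$-local} family consists of those with $|\N_i\cap\F|\le f$ for every $i\notin\F$.
\end{definition}

The next condition is that of \cite{tv}, in the form given in \cite{stv}, written for a general family.

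\begin{definition}
The pair $(\G,\A)$ satisfies the \emph{reach condition} if
\begin{equation}\label{eq_reach}
R_i(\F_0\cup\F_1)\cap R_j(\F_0\cup\F_2)\ne\emptyset
\end{equation}
for all $\F_0,\F_1,\F_2\in\A$, $i\notin\F_0\cup\F_1$ and $j\notin\F_0\cup\F_2$.
\end{definition}

\subsection{Problem Formulation}

A \emph{protocol} gives each agent a deterministic causal controller, which produces its torque and outgoing signals from its own state and incoming signals. The controller may have arbitrary memory, and it may use $\G$, $\A$, the agent indices, a common clock and a common frame. Protocols are assumed well posed: every finite interconnection of copies of the controlled agents, with given signals on the remaining inputs, has a unique solution on $[0,\infty)$.

\begin{problem}\label{prob}
Find a protocol such that, for every $\F\in\A$, the following hold.
\begin{itemize}
\item[(R1)] For every $a\in\Q$ and $\varepsilon>0$ there is $\eta>0$ such that, if all normal agents start within $\eta$ of $a$, then $\|q_i(t)-a\|+\|\dot q_i(t)\|<\varepsilon$ for all $i\in\mH$, all $t\ge0$ and all attacks by $\F$.
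\item[(R2)] For almost every $(x_i)_{i\in\mH}$ and all $i,j\in\mH$,
\[
\lim_{t\to\infty}\big(\|q_i(t)-q_j(t)\|+\|\dot q_i(t)-\dot q_j(t)\|\big)=0
\]
uniformly over the attacks by $\F$.
\end{itemize}
\end{problem}

The uniformity in (R2) says that the attackers cannot postpone consensus for as long as they like. No uniformity in the initial condition is required.

\begin{definition}
Let $q_i(t,x)$ be the attack-free solution from $x\in\Q^N$. A protocol has \emph{at most $m$ branches} if, for each $i$, the space $\Q^N$ is a union of $m$ arbitrary sets $E$ such that the restriction of $q_i$ to $[0,\infty)\times E$ is continuous. It is \emph{continuous} if $m=1$. Let $m^*(\G,\A,\Q)$ be the least number of branches of a protocol solving Problem~\ref{prob}, or $\infty$ if there is none.
\end{definition}

\begin{remark}
Continuous protocols include all locally Lipschitz dynamic and time-varying controllers, and all periodically sampled controllers with continuous updates. They also include event-triggered schemes with continuous updates whose triggering instants depend continuously on $x$. If an agent's motion becomes continuous once the outcomes of $k$ binary tests are fixed, it has at most $2^k$ branches. As in \cite{farber}, branches count pieces of the solution map. They do not count vector fields, two of which suffice for hybrid stabilization on any compact connected manifold \cite{montgomery}.
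\end{remark}

\section{Main Results}

We first design the algorithm, and then prove the lower bounds that it matches.

\subsection{Design of Resilient Consensus Algorithm}

The algorithm has two versions, indexed by $\ell$.
\begin{itemize}
\item \emph{Version $\ell=\infty$} assumes only the reach condition.
\item \emph{Version $\ell=f$} assumes $f$-total attacks, $N\ge3f+1$ and a $(2f+1)$-connected digraph. The reach condition then holds, because the intersection in \eqref{eq_reach} is $\V\setminus(\F_0\cup\F_1\cup\F_2)$.
\end{itemize}
In both versions, the agents agree on some data, compress the data to a point of a complex of dimension at most $\ell$, and move along paths planned over that complex.

\subsubsection{Agreement}
To \emph{flood} a number is to relay it along all simple directed paths, which takes $N-1$ rounds. Agent $i$ then holds a value $v_\varpi$ for each simple path $\varpi$ ending at $i$, including the trivial path. A missing value is read as $0$. Put $S_\F=\bigcap_{i\notin\F}R_i(\F)$. Algorithm~\ref{alg1} enumerates the candidate fault sets as in \cite{tv}, but it uses only minima and maxima, so it creates no discontinuity.

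\begin{algorithm}[!t]
\caption{Continuous Exact Agreement at Normal Agent $i$}\label{alg1}
\begin{algorithmic}[1]
\FOR{each $\F'\in\A$, in a fixed order}
\STATE Flood the current value $v_i$ and relay the values of the others. If $i\in\F'$, keep $v_i$ and skip Steps 3--5.
\STATE With $\F_1$ ranging over the members of $\A$ not containing $i$, compute
\[
L_i=\max_{\F_1}\min_{\varpi\cap\F_1=\emptyset}v_\varpi,\quad
U_i=\min_{\F_1}\max_{\varpi\cap\F_1=\emptyset}v_\varpi .
\]
\STATE For each $k\in S_{\F'}$, read $\hat v_k$ from a fixed path from $k$ that avoids $\F'$. With $\F_1\in\A$ and $j\notin\F'\cup\F_1$, compute
\[
\mu=\min_{\F_1,\,j}\ \max\{\hat v_k:k\in S_{\F'}\cap R_j(\F'\cup\F_1)\}.
\]
\STATE Set $v_i=\max\{L_i,\min\{\mu,U_i\}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm_agree}
Under the reach condition, all normal agents finish Algorithm~\ref{alg1} with the same number, and it lies between the smallest and the largest normal input.
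\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The component in $\R^{n_1}$ is now easy to handle. The agents agree on each coordinate and move to the result in a straight line, with a fixed smooth time profile. This meets (R1) and (R2) and adds no branch. For the rest of the design, let $\Q=\Q_0$ have positive dimension.

Set $\delta=r_0/120$. Cut a closed box containing $\Q$ into finitely many open cells of diameter at most $\delta$ by coordinate hyperplanes. Let $\Sigma$ be the union of these hyperplanes, including those of the faces of the box. Only countably many parallel hyperplanes can meet $\Q$ in positive measure, so we may assume that $\Sigma\cap\Q$ is null in $\Q$. For each cell, fix a point of $\Q$ nearest to its center, and call it the \emph{label} $p(z)$ of every $z$ in the cell. Then
\begin{equation}\label{eq_label}
\|p(z)-z\|\le\dist(z,\Q)+\delta ,
\end{equation}
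and every point of $\Q$ is within $\delta$ of the finite set $P$ of labels.

The agreed data $y$ are obtained as follows. For $\ell=\infty$, the agents apply Algorithm~\ref{alg1} to each coordinate of their initial configurations, which gives a point $y$ of the box. For $\ell=f$, each agent $j$ floods each coordinate of $x_j$, and agent $i$ estimates it by
\begin{equation}\label{eq_est}
\min_{|\F_1|\le f,\ i,j\notin\F_1}\ \max\{v_\varpi:\varpi\text{ starts at }j,\ \varpi\cap\F_1=\emptyset\}.
\end{equation}
If $j$ is normal, this is the true value: the choice $\F_1=\F$ bounds it from above, and for every $\F_1$ some path avoids $\F\cup\F_1$. Applying Algorithm~\ref{alg1} to each estimate and clipping to the box gives a common $y=(y_1,\dots,y_N)$ with $y_j=x_j$ for $j\in\mH$.

\subsubsection{Auxiliary variables}
Let $K$ be the complex whose simplices are the subsets of $P$ with at most $\ell+1$ points and diameter at most $40\delta$. Let $K^-$ consist of those with at most $\ell$ points, so $K^-=K$ when $\ell=\infty$. Let $K^+$ be the union of $K$ and the cone over $K^-$ with a new vertex $\star$. This vertex stands for ``no dominant cluster''. We derive from $y$ a center $w$, a spread $e$, a margin $d$ and a point $\lambda\in K^+$.

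For $\ell=\infty$, let $w=y$, $e=\dist(w,\Q)$ and $d=1$. Let $\lambda$ be the probability vector proportional to the weights $(4\delta-\|w-p\|)_+$ at $p\in P$ and $(e-2\delta)_+$ at $\star$.

For $\ell=f$, let each coordinate of $w$ be the mean of the $(f+1)$-th and $(N-f)$-th smallest of the corresponding coordinates of the $y_j$, which is the decision rule of \cite{fu}. Let
\begin{align*}
e&=\dist(w,\Q)+\big(\text{the $(N{-}f)$-th smallest }\|y_j-w\|\big),\\
d&=\text{the $(f{+}1)$-th smallest }\dist(y_j,\Sigma).
\end{align*}
For $0<\theta<d$, put $I_\theta=\{j:\dist(y_j,\Sigma)>\theta\}$. Say that $p\in P$ \emph{qualifies} at $\theta$ if $\|p(y_j)-p\|\le10\delta$ for all but at most $f$ indices $j\in I_\theta$. Let $r(\theta)$ be the first qualifying point in a fixed order, or $\star$ if there is none. When $d>0$, let $\lambda$ be the distribution of $r(\theta)$ for $\theta$ uniform in $(0,d)$. This averaging over thresholds is borrowed from the Lov\'asz extension \cite{lovasz}. It confines the influence of $f$ Byzantine agents to $f$ dimensions.

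\begin{lemma}\label{lm_aux}
In both versions, $w,e,d$ are continuous in $y$, and $\lambda$ is a continuous map from $\{d>0\}$ to $K^+$. Moreover:
\begin{itemize}
\item[(a)] If $d>0$ and $e\le2\delta$, then $\lambda$ is supported on points of $P$ within $15\delta$ of $\rho(w)$.
\item[(b)] If the normal agents start within $\eta$ of $a\in\Q$, then $\|w-a\|+e\le(3\sqrt D+1)\eta$.
\item[(c)] $d\ge\min\{1,\min_{j\in\mH}\dist(x_j,\Sigma)\}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsubsection{Control law}
Define $\beta:K\to\Q$ by $\beta(\lambda)=\rho(\sum_p\lambda_pp)$. For $b\in P$, let $K_b$ be the subcomplex of $K$ spanned by the labels within $20\delta$ of $b$. The next lemma supplies paths from all labels to one common target. The paths are short near consensus, and this costs no extra branch.

\begin{lemma}\label{lm_plan}
Let $m=\cat_\ell(\Q)$. There is a function $\varphi_0:K^+\to\Q$ equal to $\beta$ on $K$, and for all $b\in P$ and $\lambda\in K^+$ there are an index $\kappa_b(\lambda)\in\{1,\dots,m\}$ and a path $\Gamma_b(\lambda)$ from $b$ to $\varphi_0(\lambda)$, such that:
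\begin{itemize}
\item[(a)] $\Gamma_b$ is continuous on each level set of $\kappa_b$, and the paths $\Gamma_b(\lambda)$ are equicontinuous.
\item[(b)] For $\lambda\in K_b$, one has $\kappa_b(\lambda)=1$ and $\Gamma_b(\lambda)=[b,\beta(\lambda)]$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Let $\chi(u)=\min\{1,(2-u/\delta)_+\}$. Agent $i$ computes
\begin{equation}\label{eq_nu}
\begin{aligned}
e_i&=e+\|x_i-w\|,\\
\nu_i&=\max\big\{\delta-e_i,\ \min\{d,\dist(x_i,\Sigma)\}\big\}\ge0 .
\end{aligned}
\end{equation}
If $\nu_i>0$, it sets $b=p(x_i)$ and
\begin{equation}\label{eq_path}
\begin{aligned}
\varphi&=[\varphi_0(\lambda),\rho(w)](\chi(e)),\\
\gamma_i^0&=[x_i,b]\cdot\Gamma_b(\lambda)\cdot[\varphi_0(\lambda),\varphi],\\
\gamma_i(s)&=\big[\gamma_i^0(s),\,[x_i,\varphi](s)\big](\chi(e_i)).
\end{aligned}
\end{equation}
When $e_i\le\delta$, this means $\varphi=\rho(w)$ and $\gamma_i=[x_i,\rho(w)]$, and neither $b$ nor $\lambda$ is needed. Extend $\gamma_i$ by constants outside $[0,1]$. Let $\omega$ be a smooth probability density supported in $[-h,h]$, where $h\le1/2$ is fixed in Appendix D. If $t_1$ is the instant at which communication ends, the motion for $t\ge t_1$ is
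\begin{equation}\label{eq_motion}
q_i(t)=\rho\Big(\int\omega(u)\,\gamma_i\big(\nu_i(t-t_1)-1-u\big)\,du\Big).
\end{equation}
Thus an agent close to an undecided situation waits a long time before it departs. Algorithm~\ref{alg2} collects these steps.

\begin{algorithm}[!t]
\caption{Resilient Consensus on $\Q$ at Normal Agent $i$}\label{alg2}
\begin{algorithmic}[1]
\STATE Stay at $x_i$ and obtain the common data $y$.
\STATE Compute $w,e,d,e_i,\nu_i$, and also $\lambda$ if $d>0$.
\STATE If $\nu_i=0$, remain at $x_i$. Otherwise follow \eqref{eq_path} and \eqref{eq_motion}, with the torque given by \eqref{eq_EL}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm_correct}
Under the assumptions of version $\ell$, Algorithm~\ref{alg2} solves Problem~\ref{prob} with at most $\cat_\ell(\Q)$ branches. If no normal agent starts in $\Sigma$, all normal agents rest at one point from the time
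\[
t_1+3\big/\min\{1,\min\nolimits_{j\in\mH}\dist(x_j,\Sigma)\}
\]
onward, under every attack.
\end{lemma}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}
The proof gives continuity under attack as well. Every transmitted number is a continuous function of the agent's initial configuration and received numbers, and its motion and torque are continuous on each of $\cat_\ell(\Q)$ pieces of these data. On the other hand, unlike the design in \cite{fu}, Algorithm~\ref{alg2} uses the graph and the models, and it may send exponentially many messages. Its purpose is to show that the lower bounds are exact.
\end{remark}

The lower bounds rest on three more lemmas. The first is a form of the staggered coverings of Kolmogorov and Ostrand \cite{ostrand}. The last uses the covering argument of \cite{flm}.

\begin{lemma}\label{lm_round}
Let $X$ be a finite complex of dimension at most $\ell<\infty$. There are continuous maps $\psi_j:X\to X$, $j\in\V$, each sending every simplex into itself, such that for every $s\in X$, at most $\ell$ of the points $\psi_j(s)$ fail to be vertices.
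\end{lemma}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\begin{definition}\label{df_exposed}
The family $\A$ is \emph{$\ell$-exposed} if there are $\F_0\in\A$ and $i_0\in\F_0$ such that every $T\subset\V\setminus\F_0$ with $|T|\le\ell$ lies in some $\F_T\in\A$ with $i_0\notin\F_T$ and $\F_0\cup\F_T\ne\V$.
\end{definition}

\begin{lemma}\label{lm_graph}
For all finite $f,\ell\ge1$, there is a $(2f+1)$-robust digraph whose $f$-local family is $\ell$-exposed.
\end{lemma}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\begin{lemma}\label{lm_nec}
If the reach condition fails, no protocol solves Problem~\ref{prob}.
\end{lemma}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

\subsection{Analysis of Resilient Consensus}

We begin with the obstruction, which does not depend on the edges of $\G$.

\begin{theorem}\label{th_lower}
If $\A$ is $\ell$-exposed for a finite $\ell$, then $m^*(\G,\A,\Q)\ge\cat_\ell(\Q)$.
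\end{theorem}

\begin{IEEEproof}
Take a protocol with $m$ branches that solves Problem~\ref{prob}, and a continuous $g:X\to\Q$ with $X$ a finite complex of dimension at most $\ell$. The plan is to fix the initial configuration of agent $i_0$ and to start the agents outside $\F_0$ near $g(s)$. Agent $i_0$ must come to them, and its motions will contract $g$.

Let $\varepsilon=r_0/4$. By (R1) and the compactness of $g(X)$, there is $\eta\in(0,r_0]$ such that, for every $s\in X$, the agents outside $\F_0$ stay within $\varepsilon$ of $g(s)$ if they start within $\eta$ of it, under any attack by $\F_0$. Subdivide $X$ until the image of every simplex has diameter less than $\eta/4$.

Choose $z_j\in\Q$ for $j\in\F_0$. For $j\notin\F_0$ and each vertex $v$ of $X$, choose $z_{j,v}\in\Q$ within $\eta/4$ of $g(v)$. Call an initial condition of a set of agents \emph{marked} if each agent starts at one of its chosen points. There are finitely many marked conditions. We may assume that, for every $\F\in\A$, the convergence in (R2) holds at every marked condition of $\V\setminus\F$. Indeed, each of these finitely many requirements excludes only a null set of choices.

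With the maps of Lemma~\ref{lm_round}, define a continuous family $x:X\to\Q^N$ by
\[
x_j(s)=\begin{cases}z_j,&j\in\F_0,\\ \rho\big(\sum_v\psi_j(s)_v\,z_{j,v}\big),&j\notin\F_0.\end{cases}
\]
By \eqref{eq_rho}, $\|x_j(s)-g(s)\|<\eta$ for $j\notin\F_0$.

The attack-free solution from $x(s)$ is also an execution under attack by any $\F\in\A$, since the agents of $\F$ may simulate the protocol from the configurations $x_j(s)$. We use this twice. Taking $\F=\F_0$ gives
\begin{equation}\label{eq_stay}
\|q_j(t,x(s))-g(s)\|\le\varepsilon,\qquad j\notin\F_0,\ t\ge0 .
\end{equation}
Next, let $T$ be the set of $j\notin\F_0$ for which $\psi_j(s)$ is not a vertex. Then $|T|\le\ell$, and the agents outside $\F_T$ have a marked initial condition. Take $\F=\F_T$. By (R2), there is a time $t^*>0$, independent of $s$, at which these agents are within $\varepsilon$ of one another. They include $i_0$ and some agent outside $\F_0$. Together with \eqref{eq_stay}, this gives
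\begin{equation}\label{eq_track}
q_{i_0}(0,x(s))=z_{i_0},\quad\|q_{i_0}(t^*,x(s))-g(s)\|\le2\varepsilon
\end{equation}
for every $s\in X$.

Let $\xi(s)$ be the curve $q_{i_0}(\cdot,x(s))$ on $[0,t^*]$. The complex $X$ is a union of $m$ sets $E$ on each of which $\xi$ is continuous in the uniform metric. It remains to enlarge each $E$ to an open set, in the spirit of \cite{srinivasan}. For $s\in E$, choose $r_s>0$ such that $\|g-g(s)\|\le\varepsilon$ on the open ball $B(s,r_s)$ and $\|\xi-\xi(s)\|_\infty\le\varepsilon$ on $E\cap B(s,2r_s)$. On the open set $O=\bigcup_{s\in E}B(s,r_s)$, take a locally finite partition of unity $\zeta_s$ subordinate to these balls, and put
\[
\tilde\xi(u)=\sum\nolimits_{s\in E}\zeta_s(u)\,\xi(s).
\]
Fix $u\in O$, and let $s_0$ have the largest radius among the $s$ with $\zeta_s(u)>0$. All such $s$ lie in $B(s_0,2r_{s_0})$, so $\|\tilde\xi(u)-\xi(s_0)\|_\infty\le\varepsilon$. By \eqref{eq_track}, the curve $\tilde\xi(u)$ starts at $z_{i_0}$, stays within $\varepsilon$ of $\Q$, and ends within $4\varepsilon=r_0$ of $g(u)$. Continue it by a straight segment to $g(u)$ and apply $\rho$. This is a null-homotopy of $g$ on $O$. Hence $\cat_\ell(\Q)\le m$.
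\end{IEEEproof}

The main results of this paper now follow.

\begin{theorem}\label{th_total}
Consider the networked EL system \eqref{eq_EL} on $\Q$ under $f$-total attacks.
\begin{itemize}
\item[(a)] On every digraph, $m^*\ge\cat_f(\Q)$.
\item[(b)] If $N\ge3f+1$ and $\G$ is $(2f+1)$-connected, then
\[
m^*=\cat_f(\Q).
\]
\item[(c)] On every other undirected graph, Problem~\ref{prob} has no solution.
\end{itemize}
In particular, on an undirected graph, a continuous protocol solves Problem~\ref{prob} if and only if $N\ge3f+1$, the graph is $(2f+1)$-connected, and $\pi_1(\Q)=\dots=\pi_f(\Q)=0$.
\end{theorem}

\begin{IEEEproof}
If $N\le3f$, partition $\V$ into sets $\F_0,\F_1,\F_2$ of size at most $f$, the last two nonempty. Then \eqref{eq_reach} fails for $i\in\F_2$ and $j\in\F_1$, and there is no solution by Lemma~\ref{lm_nec}. If $N\ge3f+1$, the family is $f$-exposed with $\F_0=\{i_0\}$ and $\F_T=T$. Thus Theorem~\ref{th_lower} gives (a). Part (b) follows from (a) and Lemma~\ref{lm_correct} with $\ell=f$.

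For (c), it remains to treat a separating set of size at most $2f$. Write it as $\F_0\cup\F_1$ with both parts of size at most $f$, and let $\F_2=\F_1$. Then \eqref{eq_reach} fails for $i,j$ in different components. The last statement follows from Property~\ref{p_one}.
\end{IEEEproof}

\begin{theorem}\label{th_local}
Consider the networked EL system \eqref{eq_EL} on $\Q$.
\begin{itemize}
\item[(a)] For any digraph and any family $\A$, Problem~\ref{prob} is solvable if and only if the reach condition holds, and then $m^*\le\cat(\Q)$.
\item[(b)] Under $f$-local attacks, for every $f\ge1$,
\[
\max_{\G\ (2f+1)\text{-robust}}m^*=\cat(\Q).
\]
\end{itemize}
In particular, every $(2f+1)$-robust digraph admits a continuous solution under $f$-local attacks if and only if $\Q$ is a Euclidean space.
\end{theorem}

\begin{IEEEproof}
Part (a) is Lemma~\ref{lm_nec} together with Lemma~\ref{lm_correct} for $\ell=\infty$.

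For (b), note that a member of $R_i(\F_0\cup\F_1)$ lies in neither $\F_0$ nor $\F_1$, and that its in-neighbors outside $R_i(\F_0\cup\F_1)$ lie in $\F_0\cup\F_1$. There are at most $2f$ of them. Hence neither set in \eqref{eq_reach} is $(2f+1)$-reachable, and robustness forces the two sets to meet. By (a), $m^*\le\cat(\Q)$. Conversely, take the digraph of Lemma~\ref{lm_graph} with $\ell=\dim\Q$. Theorem~\ref{th_lower} and Property~\ref{p_dim} give $m^*\ge\cat(\Q)$. The last statement follows from Property~\ref{p_one}.
\end{IEEEproof}

\section{Case Studies}

Table~\ref{tab} evaluates Theorems~\ref{th_total}(b) and \ref{th_local}(b) for common EL systems. The torus $\mathbb T^n$ has $n$ classes of degree one with nonzero product. The group $SO(3)\cong\R P^3$ has a mod~$2$ class of degree one with nonzero cube. Properties~\ref{p_dim} and \ref{p_cup} therefore give matching bounds for both, and also for $SE(2)$ and $SE(3)$, whose compact factors are $\mathbb T^1$ and $SO(3)$. The row of the sphere follows from Property~\ref{p_one} and $\cat(\mathbb S^n)=2$.

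\begin{table}[!t]
\caption{Least number of branches}\label{tab}
\centering
\renewcommand\arraystretch{1.2}
\setlength\tabcolsep{3pt}
\begin{tabular}{c|c|c|c}
\hline
System & $\Q$ & $f$-total & $f$-local, worst case\\ \hline
Point mass & $\R^n$ & $1$ & $1$\\
Marine vessel & $SE(2)$ & $2$ & $2$\\
$n$ revolute joints & $\mathbb T^n$ & $\min\{f,n\}+1$ & $n+1$\\
Rigid body & $SO(3),SE(3)$ & $\min\{f,3\}+1$ & $4$\\
Pointing axis & $\mathbb S^n$ & $1$ if $f<n$, else $2$ & $2$\\ \hline
\end{tabular}
\end{table}

Two-link arms like those simulated in \cite{fu}, with joint angles taken modulo $2\pi$, thus need two branches against one Byzantine agent and three against two. A continuous protocol can align pointing axes on $\mathbb S^2$ despite one Byzantine agent, but not despite two, however large and dense the network is. For full attitudes, the failure of continuous protocols is as large as possible.

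\begin{corollary}
Let $\Q=SO(3)$, $N\ge3$ and $0<\varepsilon<\pi$. Suppose that a continuous protocol satisfies (R1) under $1$-total attacks. Then there are an agent and a non-null set of initial attitudes of the others with the following property. For arbitrarily large $t$, that agent can choose a false initial attitude such that two normal agents differ at time $t$ by a rotation of more than $\pi-\varepsilon$.
\end{corollary}

\begin{IEEEproof}
Suppose not. Then, for each Byzantine agent and almost every initial condition, the relative angles are eventually at most $\pi-\varepsilon$, uniformly over the false attitudes. Repeat the proof of Theorem~\ref{th_lower} up to \eqref{eq_track}, with $g$ a noncontractible loop, every $\F_T$ a singleton, and angular tolerance $\varepsilon/2$ in \eqref{eq_stay}. The null-homotopic loop $s\mapsto q_{i_0}(t^*,x(s))$ then differs from $g$ by an angle less than $\pi$ everywhere. Minimal geodesics are unique below this angle, so the two loops are homotopic, which is a contradiction.
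\end{IEEEproof}

\section{Conclusion}

For stable consensus with almost global and attack-uniform convergence, the communication graph decides whether Byzantine attacks can be tolerated at all. The configuration space then sets how much discontinuity is needed. This amount is $\cat_f(\Q)$ under $f$-total attacks on $(2f+1)$-connected networks with $N\ge3f+1$, and it is $\cat(\Q)$ in the worst case under $f$-local attacks on $(2f+1)$-robust digraphs. The exact value for an arbitrary individual digraph remains open. So does the question of whether fully distributed protocols, or protocols without a common frame, can attain these bounds.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lm_agree}}

Let $\F'\in\A$. By \eqref{eq_reach} with $\F_1=\F_2=\emptyset$, the digraph $\G-\F'$ has a unique source component. This component is $S_{\F'}$, and it equals $R_k(\F')$ for each of its members $k$. Hence $S_{\F'}$ meets $R_i(\F'\cup\F_1)$ in some $i'$ and $R_j(\F'\cup\F_2)$ in some $j'$. Applying \eqref{eq_reach} to $i'$ and $j'$ gives
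\begin{equation}\label{eq_triple}
S_{\F'}\cap R_i(\F'\cup\F_1)\cap R_j(\F'\cup\F_2)\ne\emptyset .
\end{equation}
In particular, $\mu$ is well defined.

Paths avoiding the true fault set $\F$ carry true values of normal agents. The trivial path gives $L_i\le v_i\le U_i$, and the choice $\F_1=\F$ shows that $[L_i,U_i]$ lies in the current range of the normal values. Thus this range never grows.

Consider the phase $\F'=\F$. All normal agents compute the same $\mu$ from true values. For each $\F_1\not\ni i$, agent $i$ receives the true values of $R_i(\F\cup\F_1)$ along paths avoiding $\F_1$. This gives $\mu\le U_i$. By \eqref{eq_triple}, each minimum in $L_i$ shares a true value with each maximum in $\mu$, so $L_i\le\mu$. All normal agents therefore adopt $\mu$, and they keep it afterward. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm_aux}}

Order statistics are continuous, so $w,e,d$ are continuous. Every coordinate of $w$ lies in the range of the normal coordinates. Under the hypothesis of (b), this gives $\dist(w,\Q)\le\|w-a\|\le\sqrt D\eta$. For $\ell=f$, at least $N-f$ indices are normal and satisfy $\|y_j-w\|\le(\sqrt D+1)\eta$. This proves (b). Part (c) holds because any $f+1$ indices include a normal one.

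Let $\ell=\infty$. If $e\le2\delta$, some label is within $3\delta$ of $w$. Otherwise $\star$ has positive weight. So $\lambda$ is defined and continuous. The labels in its support are within $4\delta$ of $w$, which gives $\lambda\in K^+$ and (a).

Let $\ell=f$ and $d>0$. The sets $I_\theta$, $0<\theta<d$, are nested and have at least $N-f$ members. There are at most $f+1$ of them, so $\lambda$ has at most $f+1$ points in its support. Suppose that $p$ and $p'$ qualify at two thresholds. The smaller index set has at least $2f+1$ members, so one of its labels is within $10\delta$ of both. Thus $\|p-p'\|\le20\delta$, and $\lambda\in K^+$.

If $\theta$ differs from all the numbers $\dist(y_j,\Sigma)$, then $I_\theta$ and the labels of its members are constant near $y$. Dominated convergence shows that $\lambda$ is continuous.

Finally, let $e\le2\delta$. A set $C$ of $N-f$ indices satisfies $\|y_j-\rho(w)\|\le2\delta$. By \eqref{eq_label}, the labels of the nonempty set $C\cap I_\theta$ are within $5\delta$ of $\rho(w)$. Each of them qualifies, since $|I_\theta\setminus C|\le f$. Hence $r(\theta)\ne\star$. The point $r(\theta)$ is within $10\delta$ of the labels of at least $N-2f\ge f+1$ indices, and one of these indices is in $C$. This proves (a). \hfill$\blacksquare$

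\subsection{Proof of Lemma~\ref{lm_plan}}

Fix $o\in\Q$. Since $\dim K\le\ell$, there are $m$ open sets covering $K$, with a continuous family of paths $h_k(\lambda)$ from $o$ to $\beta(\lambda)$ on the $k$-th set. Let $u_1,\dots,u_m$ be a subordinate partition of unity. These choices are the same for all $b$. Now fix $b$ and a path $c_b$ from $b$ to $o$.

We use the fiberwise join of Schwarz \cite{schwarz}. Let $J\to K$ be the space whose fiber over $\lambda$ consists of the formal convex combinations $\sum_{k=1}^m a_k\gamma_k$ of $m$ numbered paths from $b$ to $\beta(\lambda)$, where $\gamma_k$ is ignored if $a_k=0$. It has the coarsest topology in which $\lambda$ and $a_k$ are continuous and $\gamma_k$ is continuous on $\{a_k>0\}$. The path fibration of a manifold is locally trivial, so $J$ is a fiber bundle. Its fiber is the $m$-fold join of the loop space of $\Q$. This fiber is path connected, because it is a join of nonempty spaces if $m\ge2$, and $\pi_1(\Q)=0$ if $m=1$.

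The bundle has the section $\sigma^0=\sum_ku_k\,(c_b\cdot h_k)$. Over $K_b$ it has a second section $\varsigma$, given by $a_1=1$ and $\gamma_1=[b,\beta(\lambda)]$. Let $A=K_b\cap K^-$. Adding the vertex $b$ to a simplex of $A$ gives a simplex of $K_b$. So the inclusion $A\to K_b$ extends to the cone over $A$. The pullback of $J$ to this cone is trivial, and the two sections become maps from a contractible space to a path connected one. Hence $\sigma^0$ and $\varsigma$ are homotopic through sections over $A$.

By homotopy lifting for the pair $(K,A)$, there is a homotopy of sections $\sigma^t$ over $K$ with $\sigma^1=\varsigma$ on $A$. Let $\hat\sigma$ equal $\varsigma$ on $K_b$ and $\sigma^1$ on all other simplices. A simplex not in $K_b$ meets $K_b$ only in proper faces, and these belong to $A$. Therefore $\hat\sigma$ is a continuous section, and $\hat\sigma=\sigma^1$ on $K^-$.

Write $\lambda\in K^+$ as $(1-\alpha)\lambda'+\alpha\star$, where $\lambda'\in K^-$ if $0<\alpha<1$. For $\alpha\le2/3$, assign to $\lambda$ the formal combination
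\[
\begin{cases}
\hat\sigma(\lambda),&\alpha=0,\\
\sigma^{1-3\alpha}(\lambda'),&0<\alpha\le\frac13,\\
\sum_ku_k(\lambda')\,\big(c_b\cdot h_k^{\alpha}(\lambda')\big),&\frac13\le\alpha\le\frac23,
\end{cases}
\]
where $h_k^\alpha(\lambda')(s)=h_k(\lambda')((2-3\alpha)s)$. Its weights are continuous in $\lambda$, and each of its paths is continuous where the weight is positive. Let $\kappa_b(\lambda)$ be the least index of weight at least $1/m$, and let $\Gamma_b(\lambda)$ be the corresponding path. For $\alpha>2/3$, let $\kappa_b=1$, and let $\Gamma_b$ be $c_b$ followed by the constant path at $o$. At $\alpha=2/3$ every index gives this same path, so $\Gamma_b$ is continuous on each level set of $\kappa_b$.

The paths are selected from continuous families over the compact sets on which a weight is at least $1/m$, so they are equicontinuous. This proves (a), and (b) holds by the definition of $\hat\sigma$. The endpoint of $\Gamma_b(\lambda)$ is $\beta(\lambda')$ for $\alpha\le1/3$, and it is $o$ for $\alpha\ge2/3$. In between it is $h_k(\lambda')(2-3\alpha)$, with $k$ determined by $u_1,\dots,u_m$. So it never depends on $b$, and it defines $\varphi_0$. \hfill$\blacksquare$

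\subsection{Proof of Lemma~\ref{lm_correct}}

Regard all quantities as functions of $(x_i,y)$. The set $\{\nu_i>0\}$ is the union of the open sets
\[
O_1=\{e_i<\delta\},\qquad O_2=\{d>0,\ x_i\notin\Sigma\}.
\]
On $O_1$, the path $\gamma_i=[x_i,\rho(w)]$ is defined and continuous. We check that \eqref{eq_path} is defined on $O_2$. If $e>2\delta$, then $\varphi=\varphi_0(\lambda)$. If $e\le2\delta$, Lemma~\ref{lm_aux}(a) and \eqref{eq_rho} give
\[
\lambda\in K,\quad\|\varphi_0(\lambda)-\rho(w)\|\le30\delta,\quad\|\varphi-\rho(w)\|\le60\delta .
\]
So $\gamma_i^0$ is defined in both cases, and $\gamma_i=\gamma_i^0$ if $e_i>2\delta$. If $e_i\le2\delta$, then $\|x_i-\rho(w)\|\le2\delta$ and $\|b-\rho(w)\|\le3\delta$. Hence $\lambda\in K_b$, and $\Gamma_b(\lambda)$ is a short path. Both $\gamma_i^0$ and $[x_i,\varphi]$ then stay within $120\delta=r_0$ of $\rho(w)$, so $\gamma_i$ is defined.

In all cases $\gamma_i$ runs from $x_i$ to $\varphi$. By Lemma~\ref{lm_plan}(a), the paths $\gamma_i$ are equicontinuous. Fix $h\le1/2$ so that they oscillate by at most $r_0$ on intervals of length $2h$. Then \eqref{eq_motion} is a smooth curve in $\Q$. It equals $x_i$ while $\nu_i(t-t_1)\le1/2$, and it equals $\varphi$ once $\nu_i(t-t_1)\ge3$.

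Define the branch index to be $\kappa_b(\lambda)$ on $O_2$ and $1$ elsewhere. On $O_2$, the label $b$ is locally constant. On each level set of the index, $\Gamma_b(\lambda)$ and its endpoint $\varphi_0(\lambda)$ are continuous there, and so is $\gamma_i$. Hence $q_i,\dot q_i,\ddot q_i$ are continuous in $(t,x_i,y)$ on each level set wherever $\nu_i>0$. Near any $(t,x_i,y)$ with $\nu_i=0$, one has $\nu_i(t-t_1)\le1/2$ and $q_i=x_i$, so continuity holds there too. In the attack-free case, $y$ depends continuously on $x$. The protocol therefore has at most $\cat_\ell(\Q)$ branches.

Suppose that the normal agents start within a sufficiently small $\eta$ of $a$. By Lemma~\ref{lm_aux}(b), $e_i<\delta$, and $\gamma_i=[x_i,\rho(w)]$ stays within $O(\eta)$ of $a$. Since $\omega$ is fixed and $\nu_i$ is bounded, \eqref{eq_motion} gives $\|q_i-a\|+\|\dot q_i\|=O(\eta)$ for all times and attacks. This is (R1).

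Suppose that no normal agent starts in $\Sigma$, which excludes only a null set. By Lemma~\ref{lm_aux}(c), $\nu_i\ge\min\{1,\min_{j\in\mH}\dist(x_j,\Sigma)\}$ for all $i\in\mH$. The target $\varphi$ depends only on the common data $y$. This gives the stated time bound and (R2). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm_round}}

Choose distinct primes $a_{j,v}$, one for each agent $j$ and vertex $v$. For $\theta\in(0,1)$, let $\psi_j(s)$ be the probability vector proportional to
\[
\big(a_{j,v}s_v-\theta\max\nolimits_u a_{j,u}s_u\big)_+ .
\]
It is continuous in $s$, and its support lies in that of $s$. If it is not a vertex, there are distinct $u,v$ in the support of $s$ with
\begin{equation}\label{eq_tie}
\theta<\frac{a_{j,u}s_u}{a_{j,v}s_v}<\theta^{-1}.
\end{equation}
Suppose that this happens for $\ell+1$ agents. Their pairs $\{u,v\}$ form a multigraph with $\ell+1$ edges on at most $\ell+1$ vertices, so they contain a cycle. Multiply \eqref{eq_tie} around the cycle. The coordinates of $s$ cancel, and a ratio of products of distinct primes lies between $\theta^{\ell+1}$ and $\theta^{-\ell-1}$. There are finitely many such ratios, and none equals $1$. This is impossible when $\theta$ is close enough to $1$. \hfill$\blacksquare$

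\subsection{Proof of Lemma~\ref{lm_graph}}

Form a random \emph{core} on $n$ agents by including each directed edge independently with probability $n^{-2/3}$. Let $S$ have size $k\le n/2$. For large $n$, the Chernoff bound shows that a given member of $S$ has at most $2f$ in-neighbors outside $S$ with probability at most $\exp(-n^{1/3}/16)$. These events are independent for different members. So the probability that some such $S$ is not $(2f+1)$-reachable is at most
\[
\sum\nolimits_{k\ge1}\big(n\exp(-n^{1/3}/16)\big)^k\to0 .
\]
Also, the expected number of sets of $4\ell+1$ agents that span at least $6\ell+2$ edges is $O(n^{4\ell+1-2(6\ell+2)/3})=O(n^{-1/3})$. For large $n$, we can therefore fix a $(2f+1)$-robust core with no such set.

Choose $k$ with $2^k>4\ell$. Attach a complete $(2f+1)$-ary tree of height $k$, with edges directed toward its root $i_0$. Its leaves are distinct core agents, and its internal nodes are new agents. Adding an agent with $2f+1$ in-neighbors preserves $(2f+1)$-robustness \cite{leblanc}. Indeed, of two disjoint nonempty sets, either one consists of the new agent alone, or both meet the old digraph. So the resulting digraph is $(2f+1)$-robust. The set $\F_0$ of new agents is $f$-local, since no core agent hears them.

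Let $T$ be a set of at most $\ell$ core agents. Repeatedly add to it any agent that has more than $f$ in-neighbors in the current set, and let $\F_T$ be the result. Every agent outside $\F_T$ has at most $f$ in-neighbors in it. Each added core agent brings at least two core edges. If the core part ever reached $4\ell+1$ agents, they would span at least $2(3\ell+1)$ edges, which is excluded. So $\F_T$ contains at most $4\ell$ core agents, and $\F_0\cup\F_T\ne\V$. By induction on the height, the root can be added only after at least $2^k>4\ell$ leaves are in the set. Hence $i_0\notin\F_T$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm_nec}}

Suppose that a protocol satisfies (R1), and that $B_1=R_i(\F_0\cup\F_1)$ and $B_2=R_j(\F_0\cup\F_2)$ are disjoint. For $k=0,1,2$, take a copy $(v,k)$ of each agent $v\notin\F_k$. For $k=1,2$, identify $(v,0)$ with $(v,k)$ when $v\in B_k$. Let $(v,k)$ listen to $(u,k)$ for every $u\in\N_v\setminus\F_k$, and feed fixed signals to the remaining inputs. This is consistent with the identifications, because an in-neighbor of $v\in B_k$ outside $\F_0\cup\F_k$ lies in $B_k$. The copies with index $k$ then form an execution under an attack by $\F_k$.

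Choose $a_1\ne a_2$ in $\Q$. For $k=1,2$, start all copies with index $k$ close to $a_k$, and start the other copies anywhere. By (R1) for $\F_1$ and $\F_2$, the copy $(i,0)=(i,1)$ stays near $a_1$, and the copy $(j,0)=(j,2)$ stays near $a_2$. Thus (R2) fails for $\F_0$ on a nonempty open set of initial conditions. \hfill$\blacksquare$

\end{document}
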